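# Nearly Optimal Alphabet Abstractions of Black-Box Systems under Random Testing

Claude

*Autonomous unpublished manuscript*

**Abstract** Alphabet abstraction refinement splits classes of inputs until the abstracted system is deterministic, however many classes this takes. We ask what can be achieved with only $k$ classes. We measure the remaining non-determinism on random tests of length at most $m$ whose letters are independent and identically distributed. Using such tests and membership queries, a randomized algorithm finds a $k$-class abstraction within an additive $\varepsilon$ of the best one. It takes $2^{k^{O(1/\varepsilon^4)}}m^{O(1)}$ queries and arithmetic operations, regardless of the numbers of concrete letters and states, which may be infinite. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the time cannot be polynomial in $m$, $k$ and $1/\varepsilon$ together, and no comparable algorithm exists if each position of a word may use its own abstraction.

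## 1 Introduction

Automata learning is applied to a real system through an abstraction that groups the concrete inputs into a few classes. If the grouping is too coarse, two runs that look alike may produce different outputs. Howar, Steffen and Merten [11] turn each such conflict into a refinement. Given a perfect equivalence oracle, their procedure ends, if it terminates, at the coarsest refinement that preserves determinism.

This target is sensitive to rare behavior. One replay check or hash collision can force all concrete inputs apart, even when two classes explain almost every run. A user who can afford $k$ abstract inputs therefore faces a different question: *which abstraction with $k$ classes introduces the least non-determinism, and can it be found by testing?*

Witnesses of non-determinism do not answer this question, since the best abstraction has them too. The optimum may leave a constant fraction of the tests unexplained. Moreover, words of length $m$ may require the classes to be right on all but about a $1/m$ fraction of the letters. A guess that is slightly worse can explain no more than a random partition does.

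In this paper we solve the problem up to an arbitrary additive error $\varepsilon$, for tests with independent, identically distributed letters. For fixed $k$ and $\varepsilon$, the running time is a polynomial of fixed degree in the test length. The concrete system must be deterministic, but it need not have finitely many states or admit any good abstraction. The algorithm gradually blurs the inputs by random substitutions. These are chosen to preserve, up to a small error, what *any* $k$-class abstraction can observe, and they eventually leave few distinctions between letters. The best abstraction can then be sought among those that remain.

**Related Work:** Exact refinement has been extended to state-local abstractions [12]. Learners for symbolic automata [6,19] rely on an order or a predicate algebra on the letters. We know of no earlier guarantee relative to the best abstraction of a prescribed size for a black-box system.

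For fixed word length, our problem is a dense partition problem on hypergraphs. Additive approximation schemes for such problems come from sampling and weak regularity [1,5,7,8]. These treat the arity, which is our $m$, as a constant. Theorem 2 below is an algorithmic weak regularity lemma whose running time is polynomial in the arity. For explicitly given tensors of order $m$, with a separate partition on each axis, Jegelka, Sra and Banerjee [14] obtain an $O(m)$-approximation. Theorem 5 shows that our guarantee has no counterpart for separate partitions.

Several ingredients are borrowed. Shrinking the data while preserving all its simple components is in the spirit of Frequent Directions [16]. Bounding correlations by the entropy spent in a Gaussian observation comes from stochastic localization [3,4]. We also use sensitivity weights from coreset constructions [15], approximate Pareto sets [20], the boosting argument of [21], and sample compression [17].

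**Outline:** Section 2 defines the problem and states the main theorem. Section 3 develops the algorithm and proves it correct. Section 4 gives two hardness results, and Section 5 concludes.

## 2 Almost Deterministic Abstraction

A deterministic system with countable input alphabet $\Sigma$ and output set $\Omega$ defines a function $f:\Sigma^+\to\Omega$. For a Mealy machine, $f(w)$ may be the last output or the entire output sequence. A *membership query* returns $f(w)$.

### 2.1 A Sketch of Exact Refinement

An *abstraction* with $k$ classes is a map $\alpha:\Sigma\to[k]=\{1,\dots,k\}$, applied to words letter by letter. Classes may be empty. It preserves determinism if $\alpha(w)$ determines $f(w)$. The method of [11] runs the learner on one representative per class. It splits a class upon finding a *witness*, that is, two letters $c,c'$ of the class and words $p,d$ with $f(pcd)\ne f(pc'd)$.

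**Example 1.** Let $\Sigma=\{1,\dots,2^{32}\}$. The system reports a replay if two consecutive letters of the input are equal. Otherwise it outputs the parity of the sum of the letters. Since $f(aa)\ne f(ab)$ for $a\ne b$, preserving determinism takes $2^{32}$ classes. Yet the classes "even" and "odd" predict the output on all but an $m/2^{32}$ fraction of the words of length $m$. Fixed representatives hide this: over two letters, all but two words of each length cause a replay.

### 2.2 Residual Non-Determinism

Fix a distribution $\mu$ on $\Sigma$ and a distribution $\Lambda$ on $\{1,\dots,m\}$. A *random test* $w$ has a length drawn from $\Lambda$ and letters drawn independently from $\mu$.

As an auxiliary notion, a *soft abstraction* $\pi$ with $k$ symbols assigns to each letter $a$ a probability vector $(\pi_j(a))_{j\in[k]}$. The random abstract word $\pi(w)$ is drawn independently at each position. An abstraction is a soft abstraction whose probabilities are all 0 or 1.

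**Definition 1 (Residual Non-Determinism).** *Draw a random test $w$ and its abstract word $\pi(w)$. Then draw $w'$ afresh from the conditional distribution of tests given this abstract word. We set*
$$\nu(\pi)=\Pr[f(w)\ne f(w')],\qquad \mathrm{opt}_k=\inf_{\alpha:\Sigma\to[k]}\nu(\alpha).$$

Identify the outputs with orthonormal vectors. Let $G_\pi$ map each abstract word to the conditional expectation of $f(w)$, which is the conditional output distribution. On abstract words of probability zero, choose any output distribution. Then
$$\nu(\pi)=1-\mathbb E\|G_\pi(\pi(w))\|^2=\min_G\mathbb E\|f(w)-G(\pi(w))\|^2. \tag{1}$$

We charge one step for a membership query, a sample from $\mu$ or $\Lambda$, an equality test on letters or outputs, and an operation on reals. The latter include roots, exponentials, logarithms, rounding, and uniform or Gaussian sampling.

**Theorem 1 (Nearly Optimal Abstraction).** *There is a randomized algorithm with the following property. Given $m$, $k\ge2$, $\varepsilon\in(0,1)$, membership queries to $f$, and samples from $\mu$ and $\Lambda$, it runs for*
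$$2^{k^{O(1/\varepsilon^4)}}\cdot m^{O(1)}$$
*steps and returns an abstraction $\alpha:\Sigma\to[k]$ such that $\nu(\alpha)\le\mathrm{opt}_k+\varepsilon$ with probability at least $2/3$.*

*The abstraction is evaluated on a new letter by $\mathrm{poly}(m,k,1/\varepsilon)$ membership queries and one random choice, which is stored for that letter. The success probability includes these choices.*

As in [11], the classes are thus described by experiments on the system. All constants in $O(\cdot)$ are absolute.

## 3 Automated Construction of the Abstraction

In Sections 3.1–3.4, $\mu$ is the uniform distribution on a given list of $n\ge2$ letters, with repetitions allowed, and $\Sigma$ is the set of letters in the list. Section 3.5 removes this restriction.

### 3.1 Profiles of Letters

For vector-valued functions on letters we write $\langle x,y\rangle=\mathbb E_{a\sim\mu}[x(a)\cdot y(a)]$. For functions on words, the expectation is over a random test. Adjoints and the semidefinite order $\preceq$ refer to these inner products.

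A matrix $M$ acts by $(Mx)(a)=\sum_bM(a,b)x(b)$. On functions of words, $M_i$ applies $M$ at position $i$, and $M^\otimes$ applies it at all positions. Sums and products over $i$ range over the positions of the word.

For a partition $\beta$ of $\Sigma$, the projection $P_\beta$ averages over each class. The *cost* of $\beta$ for points $x(a)$ is $\langle x,(I-P_\beta)x\rangle$. Minimizing it over partitions with at most $K$ classes is the $K$-means problem. There is an absolute integer $C_0$ such that this problem can be approximated within a factor $C_0$ in polynomial time, in any dimension [13].

**Definition 2 (Profile).** *For a function $v$ on words, the profile $x_v(a)$ of a letter $a$ is the family of all values $v(pad)$, weighted so that*
$$x_u(a)\cdot x_v(b)=\sum_{\ell}\Lambda(\ell)\sum_{i=1}^{\ell}\ \mathbb E_{p\sim\mu^{i-1},\,d\sim\mu^{\ell-i}}\big[u(pad)\cdot v(pbd)\big].$$

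Directly from the definition, every matrix $L$ satisfies
$$\langle x_u,Lx_v\rangle=\Big\langle u,\sum_iL_iv\Big\rangle. \tag{2}$$
The following standard inequalities, the second of which contains the Efron–Stein inequality [2], compare substitutions at one position with substitutions at all positions.

**Lemma 1.** *If $C$ is self-adjoint and $0\preceq C\preceq I$, then*
$$\sum_i(I-C)_i\prod_{i'\ne i}C_{i'}\ \preceq\ I-C^\otimes\ \preceq\ \sum_i(I-C)_i.$$

**Proof:** All three operators are diagonal in a product eigenbasis of $C$. Fix a basis vector with eigenvalues $\lambda_i$, and take independent events of probabilities $1-\lambda_i$. The three diagonal entries are the probability that exactly one event occurs, the probability that at least one occurs, and the expected number that occur. □

The distance between the profiles $x_f(a)$ and $x_f(b)$ measures how many witnesses separate $a$ from $b$. Clustering these profiles does not solve our problem.

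**Example 2.** Letters are uniform pairs of bits. A test has length $m>2$ with probability $2/m$ and length 1 otherwise. On length 1 the output is the first bit, and on length $m$ it is the parity of the second bits. The first bit contributes less than 2 to squared distances, and the second contributes 4. Hence 2-means keeps the second bit, with $\nu=1/2-1/m$. Keeping the first bit gives $\nu=1/m$.

### 3.2 Blurring

The central step is a random substitution $T$ with two properties. It barely affects correlations with soft abstractions that have few symbols. And if it barely moves the points, then they can be clustered.

**Lemma 2 (Blurring).** *Given Euclidean points $x(a)$, a number $\kappa>0$ and an integer $K\ge20$, one can construct in polynomial time a partition $\beta$ with at most $K$ classes and a polynomial-time sampler for a stochastic, self-adjoint matrix $T\succeq0$, such that $L=I-T$ satisfies the following.*

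*(a) Let $\pi$ be a soft abstraction with $k$ symbols and let $y_1,\dots,y_k$ be vectors. Put $\bar y(a)=\sum_j\pi_j(a)y_j$ and $V=\mathbb E_{a\sim\mu}\sum_j\pi_j(a)\|y_j-\bar y(a)\|^2$. Then*
$$\langle\bar y,Lx\rangle^2\le2\kappa\ln k\cdot\big(\langle\bar y,L\bar y\rangle+V\big).$$

*(b) If $\langle x,Lx\rangle\le\kappa\ln K/(144C_0)$, then $\beta$ has cost at most $24C_0\kappa\ln K$.*

We use the identity of Guo, Shamai and Verdú [9]. If $U$ is a random vector with finite support, $Z$ is an independent standard Gaussian vector, and $Y_t=\sqrt t\,U+Z$, then, in nats,
$$\frac{d}{dt}\mathrm I(U;Y_t)=\tfrac12\,\mathbb E\,\mathrm{Var}(U\mid Y_t),\qquad\text{and hence}\qquad\int_0^\infty\mathbb E\,\mathrm{Var}(U\mid Y_t)\,dt=2\mathrm H(U). \tag{3}$$
Variances and covariances of vectors are summed over the coordinates.

**Proof:** *Construction.* Let $\beta$ be a $C_0$-approximate $K$-means partition, with $K'\le K$ nonempty classes. Let $\mu_j$ and $c_j$ be the mass and centroid of class $j$. Put $r_a=\|x(a)-c_{\beta(a)}\|$, so that the cost is $\Delta=\mathbb E_\mu r_a^2$. Define
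$$\sigma(a)=\frac12\Big(\frac{r_a^2}{\Delta}+\frac1{K'\mu_{\beta(a)}}\Big),\qquad\mu'(a)=\sigma(a)\mu(a),\qquad\tau_a=\frac1{\kappa\sigma(a)}.$$
If $\Delta=0$, take $\sigma=1$ instead. In either case $\mu'$ is a probability distribution.

Let $X\sim\mu'$ and $Y_t=\sqrt t\,x(X)+Z$. Call $a$ *alive* at time $t$ if $\tau_a>t$, and let $A_t$ be the event that $X$ is alive. Let $\psi_t$ be the conditional distribution of $X$ given $Y_t$ and $A_t$. On the alive letters, $\psi_t(b)$ is proportional to $\mu'(b)\exp(-\|Y_t-\sqrt t\,x(b)\|^2/2)$.

To sample from $T(a,\cdot)$, choose $t$ uniformly in $[0,\tau_a)$, generate $Y_t$ with $X=a$, and draw a letter from $\psi_t$. Since $\kappa\mu'(a)\tau_a=\mu(a)$,
$$\mu(a)T(a,b)=\kappa\int_0^\infty\mathbb E\big[1_{A_t}\psi_t(a)\psi_t(b)\big]\,dt.$$
Thus $T$ is self-adjoint and positive semidefinite. Being stochastic, it satisfies $T\preceq I$. It depends only on the distances between the points, and
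$$\langle u,Lv\rangle=\kappa\int_0^\infty\mathbb E\big[1_{A_t}\mathrm{Cov}(u(X),v(X)\mid Y_t,A_t)\big]\,dt. \tag{4}$$

*Part (a).* Draw $J$ from $\pi(X)$, independently of $Z$. Put
$$\phi(t)=\Pr[A_t]\,\mathrm H(J\mid Y_t,A_t),\qquad D_t=\mathbb E[x(X)\mid Y_t,A_t,J]-\mathbb E[x(X)\mid Y_t,A_t],$$
where we always condition on the occurrence of $A_t$.

Between consecutive values $\tau_a$, the event $A_t$ is a fixed event $A$, and
$$\mathrm I(J;Y_t\mid A)=\mathrm I(X;Y_t\mid A)-\mathrm I(X;Y_t\mid A,J).$$
Applying (3) to both terms gives $\phi'(t)=-\frac12\mathbb E[1_{A_t}\|D_t\|^2]$. At a time $\tau_a$ the event shrinks. This cannot increase $\phi$, because entropy is nonnegative and conditioning reduces it. Since $\phi(0)\le\ln k$ and $\phi\ge0$,
$$\int_0^\infty\mathbb E\big[1_{A_t}\|D_t\|^2\big]\,dt\le2\ln k. \tag{5}$$

Given $Y_t$ and $A_t$, we have $\mathrm{Cov}(\bar y(X),x(X))=\mathrm{Cov}(y_J,x(X))=\mathrm{Cov}(y_J,D_t)$. By (4), (5) and Cauchy–Schwarz,
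$$\langle\bar y,Lx\rangle^2\le2\kappa\ln k\cdot\kappa\int_0^\infty\mathbb E\big[1_{A_t}\mathrm{Var}(y_J\mid Y_t,A_t)\big]\,dt.$$
Split the last variance by conditioning on $X$. The variance of $\bar y(X)$ contributes $\langle\bar y,L\bar y\rangle$ to the second factor. The remainder contributes $\sum_a\kappa\mu'(a)\tau_a\mathrm{Var}(y_J\mid X=a)=V$.

*Part (b).* Assume $\Delta>0$. Let $\hat x_t=\sum_b\psi_t(b)x(b)$, which is a function of $Y_t$, and put
$$\mathrm{err}(a)=\int_0^{\tau_a}\mathbb E\big[\|x(a)-\hat x_t\|^2\mid X=a\big]\,dt.$$
By (4), $\langle x,Lx\rangle=\kappa\,\mathbb E_{\mu'}\mathrm{err}(a)$. Call $a$ *good* if $\mathrm{err}(a)\le\frac12\ln K$, and *bad* otherwise. By Markov's inequality, the bad letters have $\mu'$-mass at most $\theta=1/(72C_0)$.

Put $\rho_a^2=8\ln K/\tau_a$, so that $\mathbb E_\mu\rho_a^2=8\kappa\ln K$. Go through the good letters in order of increasing $\rho_a$. Make $a$ a *leader* unless an earlier leader lies within distance $\rho_a$. The distance $d_{ab}$ between two leaders then satisfies
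$$d_{ab}^2\min(\tau_a,\tau_b)>8\ln K. \tag{6}$$

We claim that there are fewer than $z=\lfloor K/2\rfloor$ leaders. Otherwise, apply (3) to the uniform distribution on $z$ leaders, and call the resulting posterior $\chi_t$. This gives
$$2\ln z=\int_0^\infty\sum_{\{a,b\}}d_{ab}^2\,\mathbb E[\chi_t(a)\chi_t(b)]\,dt.$$
We bound separately the pairs in which both letters are alive and the other pairs. For every vector $y$,
$$\sum_{\{a,b\}\text{ alive}}d_{ab}^2\,\chi_t(a)\chi_t(b)\le\sum_{a\text{ alive}}\chi_t(a)\|x(a)-y\|^2.$$
Take for $y$ the function $\hat x_t$ above, evaluated at the present observation. The alive pairs then contribute at most the average of $\mathrm{err}$ over the $z$ leaders, which is at most $\frac12\ln K$.

For the other pairs, let $\varphi_a$ be the density of $\sqrt t\,x(a)+Z$. Then
$$\mathbb E[\chi_t(a)\chi_t(b)]\le\frac1z\int\min(\varphi_a,\varphi_b)\le\frac1z\int\sqrt{\varphi_a\varphi_b}=\frac1ze^{-td_{ab}^2/8}.$$
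By (6), each pair contributes at most $8/(zK)$ after time $\min(\tau_a,\tau_b)$. The total is at most $4z/K\le2$. Hence $2\ln z\le\frac12\ln K+2$, which is false for $K\ge20$. This proves the claim.

We now exhibit a cheap clustering. Let $\theta_j$ be the fraction of the $\mu$-mass of class $j$ that is bad. The definition of $\sigma$ gives
$$\mathbb E_\mu[1_{\rm bad}\,r_a^2]\le2\theta\Delta,\qquad\sum_j\theta_j\le2\theta K.$$
Take as centers the leaders and the centroids of the classes with $\theta_j>4\theta$. These are at most $K$ centers.

In any other class $j$, at least half of the mass is good. The distance $\delta_j$ from $c_j$ to the nearest leader is at most $r_a+\rho_a$ for each good $a$ in the class. Therefore $\mu_j\delta_j^2\le4\,\mathbb E_\mu[1_{\beta(a)=j}(r_a^2+\rho_a^2)]$.

A good letter has squared distance at most $\rho_a^2$ to a center. A bad letter has squared distance at most $r_a^2$ if its centroid was taken, and at most $2r_a^2+2\delta_{\beta(a)}^2$ otherwise. Since $\beta$ is $C_0$-approximate,
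$$\frac\Delta{C_0}\le\mathbb E_\mu\rho_a^2+4\theta\Delta+32\theta\big(\Delta+\mathbb E_\mu\rho_a^2\big)\le\frac\Delta{2C_0}+12\kappa\ln K.\qquad\square$$

### 3.3 A Sketch of the System

Repeated blurring yields one soft abstraction that accounts for all $k$-class abstractions at once.

**Theorem 2 (Sketch).** *Let $\mu$ be given by a list of $n$ letters, let $k\ge2$, and let $1/\eta\ge4$ be an integer. Put $K=k^{144C_0/\eta^4}$. In $\mathrm{poly}(m,n,K)$ steps one can construct a sampler for a soft abstraction $B$ with $K$ symbols such that, with probability at least $0.99$, every $\alpha:\Sigma\to[k]$ satisfies*
$$\Big\|\,\mathbb E\big[f(w)-G_B(B(w))\ \big|\ \alpha(w)\big]\Big\|\le64C_0\eta.$$

The mere existence of a small sketch follows from the usual energy increment argument [7]. That argument, however, requires an informative $k$-class abstraction at each step, which is what we are trying to find.

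**Proof:** Put $\kappa=\eta^6/\ln k$, $h=\eta^3/m^2$ and $S=m^2/\eta^5$, so that $hS=1/\eta^2$. Start with $M_0=I$, and write $v_s=M_s^\otimes v$ for any function $v$ on words. Here the index $s$ denotes a round. For $s=0,\dots,S-1$ do the following.

1. Compute points $x_s(a)$ approximating the profiles of $f_s$, as described below.
2. Apply Lemma 2 to obtain $L_s$ and a partition $\beta_s$ of cost $\Delta_s$.
3. Set $M_{s+1}=(I-hL_s)M_s$.

Finally choose the round $s$ with the least $\Delta_s$. On a letter $a$, the soft abstraction $B$ draws $a'$ from $M_s^*(a,\cdot)$ and returns $\beta_s(a')$. Both $M_s$ and $M_s^*$ are products of stochastic matrices that preserve $\mu$ and that we can sample.

*Computing the points.* Draw $\ell\sim\Lambda$ and a uniform $i\in[m]$. If $i\le\ell$, draw $p,d$ as in Definition 2. Independently move every letter of $pad$ and of $pbd$ by $M_s$, and query the two resulting words. Then $x_{f_s}(a)\cdot x_{f_s}(b)$ is $m$ times the probability that $i\le\ell$ and the outputs agree.

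By Hoeffding's inequality, polynomially many trials give symmetric estimates of all these products within $\xi=\eta^6/(n+1)$, in all rounds, with probability $0.99$. Add $n\xi$ to the diagonal. The result exceeds the true Gram matrix by a positive semidefinite matrix with diagonal entries at most $\eta^6$. Factoring it gives points that are, up to isometry,
$$x_s(a)=\big(x_{f_s}(a),e_s(a)\big),\qquad\|e_s(a)\|^2\le\eta^6.$$

*Some round has small cost.* Suppose $0\preceq L\preceq I$. In a product eigenbasis one sees that $((I-hL)^2)^\otimes$ differs from $I-2h\sum_iL_i$ by at most $2h^2m^2$ in norm. By (2), all $u,v$ of norm at most 1 therefore satisfy
$$\big|\langle u_s,v_s\rangle-\langle u_{s+1},v_{s+1}\rangle-2h\langle x_{u_s},L_sx_{v_s}\rangle\big|\le2h^2m^2. \tag{7}$$
Over all rounds, the right-hand sides sum to $2\eta$. Taking $u=v$ and telescoping gives
$$\sum_sh\,\langle x_{v_s},L_sx_{v_s}\rangle\le\tfrac12+\eta\le\tfrac34. \tag{8}$$
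With $v=f$, we find a round in which
$$\langle x_s,L_sx_s\rangle\le\tfrac34\eta^2+\eta^6\le\eta^2=\frac{\kappa\ln K}{144C_0}.$$
By Lemma 2(b), the least $\Delta_s$ is at most $(59C_0\eta)^2$. The extra coordinates $e_s$ only increase the cost. So (2) and Lemma 1 give, for the chosen round,
$$\|f_s-P_{\beta_s}^\otimes f_s\|\le59C_0\eta. \tag{9}$$

*No small abstraction notices the blurring.* Let $g$ be a function of $\alpha(w)$ with $\|g\|\le1$, and consider any round $s$. For each position $i$, fix a letter of class $j$ at that position of $g$ and apply $M_s$ at all other positions. Collect the resulting values into a vector $y_j$, weighted as in Definition 2. Then
$$x_{g_s}(a)=\sum_bM_s(a,b)\,y_{\alpha(b)}.$$
This is a function $\bar y$ as in Lemma 2(a), once we pad it with zeros in the extra coordinates. Put $C=M_s^*M_s$. Since $M_s$ preserves $\mu$, Lemma 1 bounds the associated variance:
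$$V=\mathbb E_\mu\|y_{\alpha(a)}\|^2-\mathbb E_\mu\|\bar y(a)\|^2=\Big\langle g,\sum_i(I-C)_i\prod_{i'\ne i}C_{i'}\,g\Big\rangle\le1.$$
Lemma 2(a) now yields
$$|\langle x_{g_s},L_sx_{f_s}\rangle|\le\sqrt2\,\eta^3\big(1+\langle x_{g_s},L_sx_{g_s}\rangle\big).$$
Summing (7), and using (8) with $v=g$, we obtain for every $s$
$$|\langle g,f\rangle-\langle g_s,f_s\rangle|\le2\sqrt2\,\eta^3\big(\eta^{-2}+\tfrac34\big)+2\eta\le5\eta.$$

For the chosen round put $R=M_s^*P_{\beta_s}M_s$. Together with (9), the last bound gives $|\langle g,f-R^\otimes f\rangle|\le64C_0\eta$. The matrix $R$ applies $B$ and then redraws a letter given the symbol obtained. Hence $(R^\otimes f)(w)=\mathbb E[G_B(B(w))\mid w]$. Taking the supremum over $g$ proves the theorem. □

### 3.4 Searching the Sketch

Let $q$ be a distribution on $[K]\times[k]$, which we call a *table*. Draw a length from $\Lambda$ and that many independent pairs from $q$. This gives words $\mathbf b$ over $[K]$ and $\mathbf j$ over $[k]$. Define
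$$\Phi(q)=\mathbb E\big\|\mathbb E[G_B(\mathbf b)\mid\mathbf j]\big\|^2.$$
The table $q^\alpha$ of an abstraction $\alpha$ is the joint distribution of $B(a)$ and $\alpha(a)$. By (1) and Theorem 2, since both conditional expectations have norm at most 1,
$$|1-\nu(\alpha)-\Phi(q^\alpha)|\le128C_0\eta. \tag{10}$$
It thus suffices to try one abstraction for each essentially different table. The second part of the next lemma keeps the degree in $m$ fixed.

**Lemma 3 (Stability).** *(a) All tables satisfy $|\Phi(q)-\Phi(q')|\le2m\|q-q'\|_1$.*

*(b) If $q$ and $q'$ have the same marginal on $[K]$ and $e^{-\eta}q\le q'\le e^\eta q$ entrywise, then $|\Phi(q)-\Phi(q')|\le\eta$.*

**Proof:** (a) The value $\Phi(q)$ is the maximum of $\mathbb E[2G_B(\mathbf b)\cdot\Gamma(\mathbf j)-\|\Gamma(\mathbf j)\|^2]$ over all functions $\Gamma$ into the unit ball. The integrand lies in $[-3,1]$, and the two distributions of $(\mathbf b,\mathbf j)$ have total variation distance at most $m\|q-q'\|_1/2$.

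(b) Use the inner product given by the common marginal. Let $Q$ be the stochastic matrix that draws $j$ given $b$ and then redraws $b$ given $j$, both under $q$. Define $Q'$ likewise from $q'$. Then $0\preceq Q\preceq I$, $\Phi(q)=\langle G_B,Q^\otimes G_B\rangle$, and
$$\langle u,(I-Q)u\rangle=\min_{c_1,\dots,c_k}\sum_{b,j}q(b,j)(u(b)-c_j)^2.$$
Consequently $I-Q'\preceq e^\eta(I-Q)$, that is, $Q\preceq Q''$ for $Q''=I-e^{-\eta}(I-Q')$. It follows that $Q^\otimes\preceq(Q'')^\otimes$.

The eigenvalues of $(Q'')^\otimes-(Q')^\otimes$ have the form $\prod_i(1-e^{-\eta}\lambda_i)-\prod_i(1-\lambda_i)$ with $\lambda_i\in[0,1]$. Take independent events of probabilities $\lambda_i$, and cancel each independently with probability $1-e^{-\eta}$. The expression is the probability that some event occurs and all that occur are cancelled. This is at most $1-e^{-\eta}\le\eta$. So $\Phi(q)\le\Phi(q')+\eta$, and the converse is symmetric. □

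**Theorem 3 (Listed Alphabets).** *If $\mu$ is given by a list of $n$ letters, then $2^{k^{O(1/\varepsilon^4)}}(mn)^{O(1)}$ steps suffice to find, with probability at least $0.97$, an abstraction with $k$ classes and $\nu\le\mathrm{opt}_k+\varepsilon$.*

**Proof:** Construct $B$. Sample it $r=\mathrm{poly}(m,n,K)$ times on each letter, so that with probability $0.99$ all empirical distributions are within $\eta/m$ of the true ones in $\ell_1$. Let $\tilde q^\alpha$ be the table computed from these empirical distributions. By (10) and Lemma 3(a),
$$|1-\nu(\alpha)-\Phi(\tilde q^\alpha)|=O(\eta)\quad\text{for all }\alpha.$$
All tables $\tilde q^\alpha$ have the same first marginal. Each is a sum of nonnegative contributions of single letters, and their entries are multiples of $1/(nr)$.

Place the letters at the leaves of a binary tree of height at most $D=\lceil\log_2n\rceil$. Each node keeps a list of assignments of its letters to $[k]$. A leaf keeps all $k$ assignments. An inner node combines the lists of its children in all ways and computes the partial table of each combination. It rounds every nonzero entry down to a power of $e^{\eta/D}$, and keeps one assignment for each rounded table.

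By induction, every assignment at a node of height $H$ has a counterpart in the list whose partial table agrees with its own within a factor $e^{H\eta/D}$. By Lemma 3(b), the root list contains an abstraction with $\nu\le\mathrm{opt}_k+O(\eta)$. Estimate $\nu$ within $\eta$ for all members of this list by sampling as in Definition 1, with overall success probability $0.99$. Return the best member. A suitable $\eta=\Theta(\varepsilon)$ gives the claimed accuracy.

Since $(\ln y)^u\le u!\,y$ for $y\ge1$, every list has size at most
$$\big(3+D\ln(nr)/\eta\big)^{kK}\le(6/\eta)^{kK}(2kK)!\cdot nr.$$
The running time is polynomial in this number and in $m,n,K$. □

### 3.5 Countable Alphabets

We return to an arbitrary $\mu$. Draw $n$ letters from it, let $\hat\mu$ be their empirical distribution, and write $\hat\nu$ for residual non-determinism under $\hat\mu$. Theorem 3 classifies only the sampled letters. To classify others, we imitate its result by a short list of witness-like experiments. Put
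$$\gamma=\frac{\varepsilon}{5mk},\qquad\zeta=\frac{\varepsilon^2}{400m^2}.$$

**Definition 3 (Rule).** *A probe is either the constant function 1 or the indicator function $c\mapsto[f(pcd)=f(v)]$, where $p,d,v$ are words over the sample and $|pd|<|v|\le m$. A rule with $k'\le k$ symbols consists of a dictionary that assigns classes to at most $1/\zeta$ sampled letters, and a sequence of at most $2/\gamma^2$ updates. An update consists of a probe $\omega$, a symbol $j$ and a sign.*

*A rule defines a soft abstraction $\pi$ on all of $\Sigma$. For a letter $c$ outside the dictionary, start with $(1,0,\dots,0)$. For each update in turn, add $\pm\gamma\,\omega(c)$ to coordinate $j$ and project to the nearest probability vector.*

**Lemma 4.** *Given an abstraction $\beta$ of the sample with $k$ classes, one can find in $\mathrm{poly}(m,n,k,1/\varepsilon)$ steps, with probability at least $0.99$, a rule $\pi$ with $\hat\nu(\pi)\le\hat\nu(\beta)+\varepsilon$. Its dictionary contains all letters $c$ with $\hat\mu(c)\ge\zeta$.*

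**Proof:** All letter distributions in this proof refer to $\hat\mu$. Discard the empty classes of $\beta$, leaving $k'$ classes. Enter the letters with $\hat\mu(c)\ge\zeta$ in the dictionary with their $\beta$-classes. For the current rule $\pi$, put
$$\mathrm{adv}(\omega,j)=\mathbb E_a\big[(\beta_j(a)-\pi_j(a))\,\omega(a)\big].$$
This can be computed exactly. If $|\mathrm{adv}(\omega,j)|\ge\gamma$, append the update with the sign of the advantage. Projection does not increase the distance to $\beta(a)$, so $\mathbb E_a\|\beta(a)-\pi(a)\|^2$ falls by at least $\gamma^2$. It starts at no more than 2, so there are at most $2/\gamma^2$ updates.

To find an update, try the constant probe with every $j$, and try $\lceil\gamma^{-1}\ln(300/\gamma^2)\rceil$ random pairs $(\omega,j)$ generated as follows. Draw $\ell\sim\Lambda$ and uniform $i\in[m]$, $j\in[k']$. If $i>\ell$, count the advantage as 0. Otherwise draw $p,d$ of lengths $i-1$ and $\ell-i$, form the abstract word $\beta(p)\,j\,\pi(d)$, and draw a word $v$ conditioned on having this image under $\beta$. The probe is given by $p,d,v$.

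Stop when no update is found. With probability $0.99$, a random pair then has $|\mathrm{adv}|\ge\gamma$ with probability at most $\gamma$, and so $\mathbb E|\mathrm{adv}|\le2\gamma$.

Use $G_\beta$ as a predictor for $\pi$ in (1). Replacing $\pi$ by $\beta$ one position at a time gives
$$\mathbb E[f(w)\cdot G_\beta(\beta(w))]-\mathbb E[f(w)\cdot G_\beta(\pi(w))]=mk'\,\mathbb E[\mathrm{adv}]\le2mk\gamma.$$
The constant probes ensure that $\beta(w)$ and $\pi(w)$ have total variation distance at most $mk\gamma$. This bounds the change in $\mathbb E\|G_\beta\|^2$. Expanding the square in (1) yields $\hat\nu(\pi)\le\hat\nu(\beta)+5mk\gamma$. □

**Lemma 5.** *Fix $\alpha^*:\Sigma\to[k]$. There is a polynomial $n_0(m,k,1/\varepsilon)$ such that for $n\ge n_0$, with probability at least $0.99$, the bound $|\hat\nu(\pi)-\nu(\pi)|\le4\varepsilon$ holds for $\pi=\alpha^*$ and for all rules $\pi$.*

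**Proof:** First fix a soft abstraction with at most $k$ symbols. Generate each letter of $w'$ in Definition 1 by rejection sampling, giving up after $r=\lceil mk/\varepsilon\rceil$ attempts. If the symbols have probabilities $q_j$, some position fails with probability at most $m\sum_jq_j(1-q_j)^r\le mk/r\le\varepsilon$. Averaging over the length and the internal random choices gives a $[0,1]$-valued function of $z=m(r+1)$ letters. Under any letter distribution, its expectation is within $\varepsilon$ of the residual non-determinism for that distribution.

Let $U$ be its expectation under $\hat\mu$, an average over all $z$-tuples of sample positions. Then $\mathbb EU$ is within $z^2/n$ of its expectation under $\mu$. Changing one sampled letter changes $U$ by at most $z/n$. The bounded differences inequality [18] therefore gives
$$\Pr[|U-\mathbb EU|>\varepsilon]\le2\exp(-2\varepsilon^2n/z^2).$$

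Describe a rule by naming sample positions in place of letters. A description names at most $u=\mathrm{poly}(m,k,1/\varepsilon)$ positions, and there are $(nk)^{O(u)}$ descriptions. For a fixed description, keep the rule but replace the letters at these positions of the sample by fresh ones. The new sample is independent of the rule, and $U$ changes by at most $uz/n$. For a sufficiently large polynomial $n_0$, we have $(z^2+uz)/n\le\varepsilon$, and a union bound over the descriptions completes the proof. □

**Proof of Theorem 1:** Fix $\alpha^*$ with $\nu(\alpha^*)\le\mathrm{opt}_k+\varepsilon$. Take $n=\mathrm{poly}(m,k,1/\varepsilon)$ large enough for Lemma 5, and so that with probability $0.99$ every letter with $\mu(c)>2\zeta$ has $\hat\mu(c)\ge\zeta$. Apply Theorem 3 to the sample, and Lemma 4 to the resulting abstraction $\beta$. The rule $\pi$ satisfies
$$\nu(\pi)\le\hat\nu(\pi)+4\varepsilon\le\hat\nu(\beta)+5\varepsilon\le\hat\nu(\alpha^*)+6\varepsilon\le\mathrm{opt}_k+11\varepsilon.$$

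Now draw $\alpha(c)$ from $\pi(c)$, once and independently for each letter $c$. The choice can be postponed until $c$ is first needed. By (1), $\nu(\alpha)\le W$, where
$$W=\mathbb E_w\|f(w)-G_\pi(\alpha(w))\|^2.$$
The integrand lies in $[0,2]$. For fixed $w$, the words $\alpha(w)$ and $\pi(w)$ have the same distribution unless $w$ repeats a letter outside the dictionary. Such a repetition has probability at most $m^2\zeta$. Thus $\mathbb EW\le\nu(\pi)+\varepsilon$.

Changing $\alpha(c)$ changes $W$ by at most $2m\mu(c)$, and only letters with $\mu(c)\le2\zeta$ are assigned at random. The Efron–Stein inequality gives $\mathrm{Var}\,W\le4m^2\zeta=\varepsilon^2/100$. By Chebyshev's inequality, $\nu(\alpha)\le\mathrm{opt}_k+13\varepsilon$ with probability at least $0.99$.

The failure probabilities sum to less than $1/3$. Replacing $\varepsilon$ by $\varepsilon/13$ proves the theorem. □

## 4 Limits of the Method

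Both results below hold for explicitly given finite alphabets and polynomial-time computable $f$. The first shows that a superpolynomial factor in Theorem 1 is to be expected.

**Theorem 4 (Dependence on the Parameters).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized Turing machine achieves the guarantee of Theorem 1 in time $\mathrm{poly}(m,k,1/\varepsilon)$.*

**Proof:** We search for a clique of size $r\ge3$ in a graph with vertices $1,\dots,N$ and $E>\binom r2$ edges. The letters are the edges, distributed uniformly. Put $k=E-\binom r2+1$ and $\ell_0=2E\lceil\ln(4N)\rceil$. A test has length $\ell_0+u$ for a uniform vertex $u$. Its output is the input word with every edge not incident to $u$ replaced by a blank.

For an abstraction $\alpha$, let $U$ be the set of endpoints of the edges in classes of size at least two. If $u\notin U$, the outputs on $w$ and $w'$ always agree. If $u\in U$, they differ at each position independently with probability at least $1/(2E)$. Hence
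$$(|U|-\tfrac14)/N\le\nu(\alpha)\le|U|/N.$$
With $k$ classes, at least $\binom r2$ edges lie in classes of size at least two. So $|U|\ge r$, with equality only if $U$ is a clique. Conversely, merging the edges of an $r$-clique gives $|U|=r$. Accuracy $\varepsilon=1/(2N)$ therefore finds an $r$-clique if there is one. □

The second result shows that Theorem 1 depends on the same map being applied at every position, as it is in [11].

**Theorem 5 (Position-Dependent Abstractions).** *If each position may use its own abstraction with two classes, then minimizing residual non-determinism within an additive $1/200$ is NP-hard, even for four uniformly distributed letters and two outputs.*

**Proof:** Take a graph with vertices $1,\dots,N$ and $E\ge1$ edges. Letters are pairs of bits $(b_0,b_1)$. The test length is uniform on $\{N+1,\dots,N+2E\}$, and these lengths correspond to the $2E$ ordered pairs $(u,v)$ of adjacent vertices. The output for $(u,v)$ is the exclusive or of $b_0$ at position $u$ and $b_1$ at position $v$.

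Let $\alpha_u$ be the abstraction at position $u$, and put $a_{u,s}=\|P_{\alpha_u}(-1)^{b_s}\|^2$. The functions $(-1)^{b_0}$ and $(-1)^{b_1}$ are orthonormal and have mean zero. The mean-zero functions of $\alpha_u$ form a space of dimension at most one. Thus $a_{u,0}+a_{u,1}\le1$. Independence of the positions gives
$$\nu=\frac12-\frac1{4E}\sum_{(u,v)}a_{u,0}\,a_{v,1}.$$

Put each vertex $u$ on side 0 independently with probability $a_{u,0}$. The expected size of this cut is at least the sum above, and conditional expectations find a cut at least as large. Conversely, the size of any cut is attained by keeping bit $b_s$ at the vertices of side $s$.

A maximum cut has at least $E/2$ edges. An additive error of $1/200$ would therefore approximate it within a factor $0.96>16/17$, which is NP-hard [10]. □

## 5 Conclusion

Under tests with independent, identically distributed letters, the best alphabet abstraction of a prescribed size can be approximated to any fixed additive accuracy in time polynomial in the test length. The algorithm needs only samples and membership queries, and it assumes no structure on the states or letters of the deterministic system.

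The dependence on $k$ and $\varepsilon$ is far from practical, and we do not know whether it can be reduced to $2^{\mathrm{poly}(k/\varepsilon)}$. Our result also concerns the abstraction alone. Inferring a small automaton over the resulting alphabet, in the presence of the residual non-determinism, is a separate problem.
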